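# The Controller Order Needed to Use the Capacity of Parallel Actuators in Robust Output Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large a robust regulator must be to use a fraction $\kappa\in(0,1)$ of the joint capacity of parallel actuators. The plant is uncertain, linear and minimum-phase, and the exosystem generates $n$ sinusoids with rationally independent frequencies. The $N$ actuators are heterogeneous stable linear systems without imaginary-axis zeros, one of them minimum-phase. They carry small unmodeled dynamics, and their inputs must obey a bound in steady state. First, a distributed nonlinear regulator is constructed for every $\kappa<1$. Then its order is shown to be optimal on the exponential scale among all locally Lipschitz error feedback laws. For fixed $N\ge2$ and bounded relative degrees, the least order, in the worst case over actuators, is
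$$e^{(I(\kappa)+o(1))n},\qquad I(\kappa)=\sup_{t\ge0}\big(\kappa t-\ln I_0(t)\big),$$
where $I_0$ is the modified Bessel function. The extremal actuators have high order. However, two actuators of order at most $2n+1$ already force a controller order exponential in $\sqrt n$, and restrict linear time-invariant regulators to $\kappa\le3/\sqrt n$.

**Index Terms.** Robust output regulation, parallel actuators, input constraints, internal model principle, controller order.

## I. Introduction

The internal model principle ties the size of a robust regulator to the size of the exosystem [3]. For a linear plant with one input and one output, $n$ sinusoids are rejected by an internal model of order $2n$ together with a stabilizer.

When one actuator cannot carry the load, several are connected in parallel. Xu, Liu and Lin [1] solve the resulting problem for uncertain minimum-phase plants and identical first-order actuators, building on earlier work of Lim and Oh and of Xu, Su and Liu. Their distributed linear regulator divides the plant input equally. Uncertain motors are treated in [2]. Capacity motivates [1], but its model has no actuator limits, and it leaves uncertain and constrained actuators for future work.

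Equal division is optimal for identical actuators. Different actuators can do better than any linear division, by adding harmonics that lower their individual peaks and cancel in the sum. Lin, Stoorvogel and Saberi [4] gave an example in which nonlinear feedback achieves regulation under saturation and linear feedback does not. Dynamic allocation [5], [6] and nonlinear solutions of the regulator equations [7] exploit input redundancy further. To our knowledge, the controller order required to exploit it robustly has not been determined.

This paper determines that order. Under the assumptions of Section II, with input bounds imposed in steady state, the contributions are as follows.

- First, every fraction $\kappa<1$ of the capacity can be used by a distributed robust regulator. For fixed $N$ and relative degrees, its order is at most $e^{(I(\kappa)+o(1))n}$ (Theorem 1).
- Second, an internal model principle is proved that counts the frequencies a nonlinear robust regulator can use. It shows that the exponent $I(\kappa)$ is optimal for error feedback, already for two actuators (Theorem 2).
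- Third, superpolynomial order remains necessary for two actuators of order $O(n)$, even when their outputs are measured (Theorem 3).

The proofs use several known ideas. Steady states are obtained from limit sets as in [8]; a related obstruction, for nonlinear perturbations, appears in [9]. Kernels with few frequencies that reproduce a given spectrum are studied in [10]. We also use Maurey's sampling method [11], random signs in Fourier series [12], gradient allocation over a graph [13], and a Riesz product argument in the style of [14].

Section II states the problem. Section III constructs the regulator, and Section IV proves the lower bounds. Section V gives two examples, and Section VI concludes.

*Notation.* The imaginary unit is $\jmath$. The torus $\mathbb T^n$ carries its uniform probability measure $|\cdot|$, and Fourier coefficients are written $\hat U(\alpha)$, $\alpha\in\mathbb Z^n$. The unit vectors of $\mathbb Z^n$ are $\mathbf e_k$, and
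$$\psi(\theta)=\frac1n\sum_{k=1}^n\cos\theta_k .$$
The product Fejér kernel $F_D$ is nonnegative, has mean one and degree $D$ in each variable, and satisfies $\hat F_D(\pm\mathbf e_k)=D/(D+1)$.

For a finite set $\Omega=-\Omega\subset\mathbb R$, $\mathcal E_\Omega$ is the space of real trigonometric polynomials with frequencies in $\Omega$, with the mean-square inner product. Differentiation $\partial$ is skew-symmetric on it, and $\operatorname{ev}p=p(0)$. A stable transfer function $G$ acts on bounded functions on $\mathbb R$ by convolution, and on $\mathcal E_\Omega$ as $G(\partial)$.

## II. Problem Formulation

Consider the plant and exosystem of [1]:
$$
\begin{aligned}
\dot z&=A_1(w)z+A_2(w)\xi_1+E_0(w)v,\\
\dot\xi_l&=\xi_{l+1},\qquad l=1,\dots,r-1,\\
\dot\xi_r&=A_3(w)z+\sum_{l=1}^r c_l(w)\xi_l+E_r(w)v+b(w)u_p,\\
\dot v&=Sv,\qquad e=\xi_1-F(w)v .
\end{aligned}\tag{1}
$$
The data depend continuously on $w$ in a compact set $\mathbb W$, on which $A_1(w)$ is Hurwitz and $b(w)>0$.

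When $S$ has imaginary spectrum, the regulator equations give a trajectory $(z,\xi,u_p)=(Z(w)v,\Pi(w)v,\Xi(w)v)$ with $e\equiv0$. Since $A_1(w)$ is Hurwitz, no other trajectory with $e\equiv0$ stays at bounded distance from it on all of $\mathbb R$. We call $d=\Xi(w)v$ the *load*.

The plant is driven by
$$
y_i=G_i(s)u_i,\qquad u_p=\sum_{i=1}^N\big(1+\Delta_i(s)\big)y_i .\tag{2}
$$
The $G_i$ are known. The $\Delta_i$ are unknown stable proper rational functions of any order, and $\|\Delta\|=\max_i\|\Delta_i\|_{H^\infty}$. All realizations are minimal. The input limits are normalized to $|u_i|\le1$.

**Assumption 1.** The matrix $S\in\mathbb R^{2n\times2n}$ has eigenvalues $\pm\jmath\omega_1,\dots,\pm\jmath\omega_n$, where the $\omega_k$ are linearly independent over $\mathbb Q$. The pair $(\Xi(w),S)$ is observable for some $w\in\mathbb W$.

**Assumption 2.** Each $G_i$ is real rational, stable and strictly proper, with no zero on the imaginary axis. Moreover, $G_1$ is minimum-phase, with relative degree $r_1$.

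Put $\Lambda=\{\pm\omega_1,\dots,\pm\omega_n\}$. Observability, which is needed only for the lower bounds, ensures that every $d\in\mathcal E_\Lambda$ occurs as a load. Define the *load factor*
$$
c(d)=\min\Big\{\max_i\|u_i\|_\infty:\ u_i\in L^\infty(\mathbb R),\ \sum_iG_iu_i=d\Big\}.\tag{3}
$$
The minimum exists by weak-* compactness. For $\Omega\supseteq\Lambda$, let $c_\Omega(d)$ be the same minimum over $u_i\in\mathcal E_\Omega$. Both are norms on $\mathcal E_\Lambda$. The *capacity* of the actuators is the set $\{c\le1\}$ of loads that admissible inputs can produce.

We consider all control laws
$$
\dot\varrho=f(\varrho,e),\qquad u=h(\varrho,e),\qquad\varrho\in\mathbb R^\nu,\tag{4}
$$
with $f$ and $h$ locally Lipschitz. The integer $\nu$ is the *order*.

**Problem 1.** Given $\kappa\in(0,1)$, find a law (4) and $\delta>0$ such that, for all $w\in\mathbb W$, all $\|\Delta\|\le\delta$ and all initial conditions:

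(I) the closed-loop trajectory is bounded, and the origin is exponentially stable when $v=0$;

(II) $e(t)\to0$;

(III) if $c(d)\le\kappa$, then $\limsup_{t\to\infty}|u_i(t)|\le1$ for every $i$.

**Remark 1.** Property (III) replaces the input sharing property of [1] by its purpose, which is that no actuator is overloaded. Like input sharing, it is an asymptotic requirement.

**Remark 2.** Since $I_0(t)$ is the mean of $e^{t\cos\theta}$, the function $I$ is the Cramér rate function of $\cos\theta$. It is continuous and increasing on $[0,1)$, satisfies $I(\kappa)\ge\kappa^2$, and tends to infinity as $\kappa\to1$. The theorems of Chernoff and Cramér [15] give, for fixed $0<a<1$,
$$
|\{\psi\ge a\}|\le e^{-nI(a)},\qquad|\{\psi\ge a\}|=e^{-n(I(a)+o(1))}.\tag{5}
$$

## III. Robust Output Regulation Near Capacity

The design has two steps. We first select harmonics that suffice for every load with $c(d)\le\kappa$. We then build a regulator that distributes the load using these harmonics.

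### A. Internal Model

**Lemma 1.** Let $\kappa\in(0,1)$ and $\varepsilon>0$. There are $C,\eta>0$, depending only on $\kappa$ and $\varepsilon$, with the following property. Under Assumptions 1 and 2, some finite set $\Omega=-\Omega\supseteq\Lambda$ satisfies
$$
\#\Omega\le CN^2e^{(I(\kappa)+\varepsilon)n},\qquad c(d)\le\kappa\ \Longrightarrow\ c_\Omega(d)\le1-\eta .\tag{6}
$$

*Proof.* **Step 1: a kernel with small $L^2$ norm.** Choose $\kappa_1\in(\kappa,1)$ with $I(\kappa_1)<I(\kappa)+\varepsilon/2$. Choose an integer $D$ such that
$$1-5\eta:=\frac{\kappa(D+1)}{\kappa_1D}<1 .$$
Let $A=\{\psi\ge\kappa_1\}$. The density $1_A/|A|$ is even and invariant under permutations of coordinates. Its Fourier coefficients are therefore real, and those at $\pm\mathbf e_k$ have a common value $a\ge\kappa_1$. The kernel
$$K=\frac{D+1}{aD}\,F_D*\frac{1_A}{|A|}$$
satisfies
$$
K\ge0,\quad\hat K(\pm\mathbf e_k)=1,\quad\kappa\hat K(0)\le1-5\eta,\quad\|K\|_2^2\le\kappa^{-2}|A|^{-1}.\tag{7}
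$$

**Step 2: smoothing an optimal allocation.** Fix $d$ with $c(d)\le\kappa$, and let the $u_i$ attain (3). By a diagonal argument, there are intervals $[-t_l,t_l]$, $t_l\to\infty$, along which all means $\hat u_i(\alpha)$ of $u_i(t)e^{-\jmath(\alpha\cdot\omega)t}$ converge. These limits are unchanged by shifting the intervals by a fixed amount. Hence
$$
\sum_iG_i(\jmath\,\alpha\cdot\omega)\,\hat u_i(\alpha)=\hat d(\alpha),\qquad\sum_\alpha|\hat u_i(\alpha)|^2\le1,\tag{8}
$$
where the second relation is Bessel's inequality. The polynomial
$$U_i(\theta)=\sum_\alpha\hat K(\alpha)\hat u_i(\alpha)e^{\jmath\alpha\cdot\theta}$$
is the mean of $u_i(t)K(\theta-\omega t)$. Thus $\|U_i\|_\infty\le1-5\eta$.

**Step 3: sampling the frequencies.** Let $T\ge1$. Select each pair $\{\alpha,-\alpha\}$ independently, with probability
$$p_\alpha=\min\{1,T\hat K(\alpha)^2\}.$$
Let $\chi_\alpha$ indicate selection, and let $\Omega$ consist of the selected frequencies $\alpha\cdot\omega$. Then $\Omega\supseteq\Lambda$, the set $\Omega$ does not depend on $d$, and its expected size is at most $T\|K\|_2^2$.

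Call $\alpha$ *heavy* for $d$ if $p_\alpha<1$ and $\max_i|\hat u_i(\alpha)|>(N/\eta)|\hat K(\alpha)|$. Put $m_\alpha=0$ if $\alpha$ is heavy or $p_\alpha=0$, and $m_\alpha=\chi_\alpha\hat K(\alpha)/p_\alpha$ otherwise. Define
$$V_i(\theta)=\sum_\alpha m_\alpha\hat u_i(\alpha)e^{\jmath\alpha\cdot\theta}.$$
The multiplier $m$ is common to all actuators and equals one at $\pm\mathbf e_k$. By (8), the inputs $V_i(\omega t)\in\mathcal E_\Omega$ produce exactly $d$.

The heavy terms of $U_i$ have total modulus at most
$$\frac\eta N\sum_\alpha\max_i|\hat u_i(\alpha)|^2\le\eta .$$
At a fixed $\theta$, the remainder of $V_i-U_i$ is a sum of independent centered real variables, one for each nonheavy pair with $0<p_\alpha<1$. Each is bounded by
$$\frac{2|\hat K(\alpha)\hat u_i(\alpha)|}{p_\alpha}\le\frac{2N}{\eta T}$$
and has variance at most $4|\hat u_i(\alpha)|^2/T$. By Bernstein's inequality for independent sums, this remainder exceeds $\eta$ in modulus with probability at most
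$$2\exp\Big(-\frac{\eta^2T}{8+4N/3}\Big)\le2\exp\Big(-\frac{\eta^2T}{10N}\Big).$$
If it is at most $\eta$ on the grid of Lemma 4 in Appendix A, then
$$\|V_i\|_\infty\le(1-5\eta)+\eta+2\eta=1-2\eta .$$

**Step 4: all loads at once.** The ball $\mathcal D=\{c\le\kappa\}$ has dimension $2n$. By the usual volume bound, it contains a set $\mathcal N$ of at most $(3/\eta)^{2n}$ points with $\mathcal D\subset\mathcal N+\eta\mathcal D$. Take
$$T=\frac{10N}{\eta^2}\ln\!\big(5N(7nD)^n(3/\eta)^{2n}\big).$$
A union bound over actuators, grid points and $\mathcal N$ shows that $c_\Omega\le1-2\eta$ on $\mathcal N$ with probability at least $3/5$. By Markov's inequality, $\#\Omega\le2T\|K\|_2^2$ with probability at least $1/2$. Fix an outcome with both properties.

Then $M=\max_{\mathcal D}c_\Omega$ satisfies $M\le1-2\eta+\eta M$, so $M\le1-\eta$. Since $T=O(N^2n^2)$, the size bound follows from (5) and (7). ∎

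### B. Distributed Control Law

Fix $\Omega$ and $\eta$ from Lemma 1, and write $\mathcal E=\mathcal E_\Omega$.

We use the following standard high-gain result [16]. A continuously parametrized compact family of minimum-phase single-input single-output systems, with a common relative degree $\rho$ and a common sign of the high-frequency gain, is stabilized by one linear output feedback of order at most $\rho$.

Apply it to the cascade of the plant, $G_1$, and the factor
$$\frac{(s+1)^{\#\Omega}}{\prod_{\lambda\in\Omega}(s-\jmath\lambda)}.$$
This gives a linear regulator $u_0=\mathcal C(s)e$, of order at most $\#\Omega+r+r_1$, that stabilizes the plant through actuator 1 for every $w$. With zero input, it can generate any $u_0\in\mathcal E$.

Let the local controllers communicate over any connected undirected graph. Let $B\in\mathbb R^{N\times(N-1)}$ be the incidence matrix of a spanning tree. It is injective, and its range consists of the vectors with zero sum. For $x\in\mathcal E^N$, define
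$$
\mathcal Y_i=\{G_i(\partial)p:\ p\in\mathcal E,\ \|p\|_\infty\le1-\eta\},\qquad
J(x)=\frac12\sum_i\operatorname{dist}(x_i,\mathcal Y_i)^2+\frac\mu2|x|^2 .
$$
Each $\mathcal Y_i$ is compact, convex and shift-invariant. Thus $\nabla J$ is $(1+\mu)$-Lipschitz, is $\mu$-strongly monotone, and commutes with $e^{t\partial}$.

The pair $(\operatorname{ev},\partial)$ is observable, so we can choose $L\in\mathcal E$ with $\partial-L\operatorname{ev}$ Hurwitz. Put $\iota=\operatorname{col}(1,0,\dots,0)$. With states $p\in\mathcal E$ and $q\in\mathcal E^{N-1}$, and gains $\mu,\tau>0$, the control law is
$$
\begin{aligned}
u_0&=\mathcal C(s)e,\\
\dot p&=\partial p+L(u_0-\operatorname{ev}p),\\
x&=\iota\,G_1(\partial)p+Bq,\\
\dot q&=\partial q-\tau B^T\nabla J(x),\\
u_i&=\iota_iu_0+\operatorname{ev}\big(G_i(\partial)^{-1}(Bq)_i\big).
\end{aligned}\tag{9}
$$
Here $x_i$ is the waveform assigned to actuator $i$, and $q$ contains the waveforms transferred along the edges. Each edge needs the gradient only at its two endpoints. Only controller 1 measures $e$. Once the common design constants are fixed, controller $i$ uses no actuator model other than $G_i$.

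### C. Solvability of Problem 1

**Lemma 2.** If $\mu$ is sufficiently small, and then $\tau$ and $\delta$ are sufficiently small, the law (9) has Properties (I)–(III). Moreover, $u_i-u_j\to0$ whenever $G_i=G_j$.

*Proof.* See Appendix B. ∎

The order of (9) is at most $(N+1)\#\Omega+r+r_1$. Lemmas 1 and 2 therefore give the first main result.

**Theorem 1.** Under Assumptions 1 and 2, for every $\kappa\in(0,1)$ and $\varepsilon>0$, Problem 1 is solved by a distributed law of order
$$\nu\le C(\kappa,\varepsilon)\,N^3e^{(I(\kappa)+\varepsilon)n}+r+r_1 .$$
This bound is independent of the orders of the actuators.

**Remark 3.** Appendix B shows that the steady state is exponentially stable, and that its inputs satisfy $\|u_i\|_\infty<1$ when $c(d)\le\kappa$. Trajectories starting near it never reach the limits. Regulation thus holds locally when the inputs are physically saturated.

## IV. Lower Bounds on the Controller Order

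### A. A Counting Form of the Internal Model Principle

A nonlinear system of low order can generate infinitely many harmonics. The next lemma shows that it cannot make them cancel robustly. For $\theta\in\mathbb T^n$, let $d_\theta$ be the load obtained from $d$ by advancing the phase of tone $k$ by $\theta_k$.

**Lemma 3.** Under Assumptions 1 and 2, fix $w$ and $v(0)$, with load $d$. Suppose that a law (4) of order $\nu$ has, for each $\|\Delta\|\le\delta$, at least one bounded closed-loop trajectory with $e\to0$ and $\limsup|u_i|\le1$ for all $i$.

Then, for every $\delta'>0$, there exist $\|\Delta\|\le\delta'$, $\theta\in\mathbb T^n$, a symmetric set $\Omega$ with $\#\Omega\le\nu+n$, and $u_i\in\mathcal E_\Omega$ such that
$$
\|u_i\|_\infty\le1,\qquad\sum_i(1+\Delta_i)G_iu_i=d_\theta .\tag{10}
$$

*Proof.* Put $m=\nu+n+1$, and consider
$$\Delta_i(s)=\frac{a_i(s)}{(s+1)^m},\qquad\deg a_i<m .$$
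Let the coefficient vector $a\in\mathbb R^{Nm}$ range over an open ball on which $\|\Delta\|\le\min(\delta,\delta')$.

For each $a$, take a complete trajectory in the $\omega$-limit set of the given trajectory, with the exosystem included in the state. It is bounded on $\mathbb R$ and has $e\equiv0$ and $|u_i|\le1$. Its plant input is therefore some $d_\theta$, so (10) holds. Moreover,
$$\dot\varrho=f(\varrho,0),\qquad u_i=h_i(\varrho,0).$$
Thus the inputs are determined by $\varrho_0=\varrho(0)$, with no further dependence on $a$.

Write $G_i=g_i/g$ with a common Hurwitz denominator $g$. In the sense of distributions, (10) gives
$$
\sum_i\big((\partial+1)^m+a_i(\partial)\big)g_i(\partial)u_i=(\partial+1)^mg(\partial)d_\theta .\tag{11}
$$
This equation is affine in $a$. Let $W$ be the span of its $Nm$ coefficient distributions $\partial^lg_i(\partial)u_i$, $0\le l<m$.

Suppose that $\dim W\ge m$. Then some $m$ of these distributions, and some $m$ test functions from a fixed countable dense family, have a nonsingular pairing matrix. The pairings are defined and locally Lipschitz for initial values near $\varrho_0$, because the test functions have compact support.

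Pair (11) with these test functions. Cramer's rule expresses $m$ coordinates of $a$ as a locally Lipschitz function of $\varrho_0$, $\theta$ and the other coordinates. The number of arguments is
$$\nu+n+(Nm-m)=Nm-1 .$$
There are countably many choices of coordinates and test functions. Hence every such $a$ lies in one countable union of Lipschitz images of subsets of $\mathbb R^{Nm-1}$. This union has measure zero.

Choose $a$ outside it, so that $\dim W<m$. For each $i$, the distributions $\partial^lg_i(\partial)u_i$, $l<m$, are then linearly dependent. Consequently $W$ is invariant under $\partial$, and $u_i$ solves a nontrivial homogeneous linear differential equation with constant coefficients. Being bounded on $\mathbb R$, $u_i$ is a trigonometric polynomial.

Since $g_i$ has no imaginary zero, $g_i(\partial)u_i$ has the same frequencies as $u_i$. By invariance under $\partial$, the complexification of $W$ contains $e^{\jmath\lambda t}$ for each such frequency $\lambda$. The total number of frequencies is therefore at most $\dim W\le\nu+n$. ∎

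**Remark 4.** Only one trajectory is required for each perturbation. The lower bounds on order below therefore also cover regulators that work only locally. They cover physical saturation as well, since it can be included in $h$.

By Cauchy–Schwarz and Parseval, the Fourier coefficients of the inputs in Lemma 3 satisfy
$$
\sum_{\lambda\in\Omega}|\hat u_i(\lambda)|\le\sqrt{\nu+n}.\tag{12}
$$

### B. Optimality of the Exponent

**Theorem 2.** Under Assumption 1, for every $N\ge2$, $\kappa\in(0,1)$ and $\varepsilon>0$, there are $N$ actuators satisfying Assumption 2, with $G_1=1/(s+1)$, for which every solution of Problem 1 has
$$\nu+n\ge C'(\kappa,\varepsilon)\,N^{-2}e^{(I(\kappa)-\varepsilon)n},\qquad C'(\kappa,\varepsilon)>0 .$$

*Proof.* The load will have rare peaks beyond the reach of actuator 1. A weak dispersive actuator can supply these peaks, but only by using many frequencies.

**Step 1: clipping.** Choose $\kappa_0\in(0,\kappa)$ with $I(\kappa_0)>I(\kappa)-\varepsilon/2$. Choose $D$ such that
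$$\beta=\frac{\kappa D}{\kappa_0(D+1)}>1 .$$
Let $\psi_c$ be $(\kappa/\kappa_0)\psi$ clipped to $[-\kappa,\kappa]$, and set
$$U_1=F_D*\psi_c,\qquad R=\beta\psi-U_1=F_D*\Big(\frac\kappa{\kappa_0}\psi-\psi_c\Big).$$
Then $\|U_1\|_\infty\le\kappa$, and $R\ne0$ because $R(0)\ge\beta-\kappa$. Clipping occurs only on $\{|\psi|>\kappa_0\}$, so (5) gives
$$\|R\|_2^2\le2(\kappa/\kappa_0)^2e^{-nI(\kappa_0)}.$$
Also $\hat R(0)=0$, since $R$ changes sign when every angle is advanced by $\pi$.

**Step 2: dispersing the peaks.** Take independent uniform signs $\sigma_\alpha=\sigma_{-\alpha}$, one for each pair, and put
$$R_\sigma(\theta)=\sum_\alpha\sigma_\alpha\hat R(\alpha)e^{\jmath\alpha\cdot\theta}.$$
Hoeffding's inequality gives
$$\Pr\big(|R_\sigma(\theta)|>t\big)\le2\exp\big(-t^2/(4\|R\|_2^2)\big).$$
By a union bound and Lemma 4, some choice of signs satisfies
$$\|R_\sigma\|_\infty^2\le16\|R\|_2^2\ln\big(4(7nD)^n\big).$$
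For this choice, let $\gamma=\|R_\sigma\|_\infty/\kappa$. Then
$$
\gamma^2\le32\kappa_0^{-2}\ln\big(4(7nD)^n\big)\,e^{-nI(\kappa_0)}.\tag{13}
$$

**Step 3: the actuators.** There is a stable real rational all-pass function $\Theta$ with $\Theta(\jmath\,\alpha\cdot\omega)=\sigma_\alpha$ whenever $\hat R(\alpha)\ne0$.

To construct it, list the positive frequencies concerned with their signs. Insert further frequencies until the list reads $0<p_1<z_1<p_2<\dots<p_M$, with sign $-1$ at each $p_l$ and $+1$ at each $z_l$. Put
$$P_0=\prod_l(s^2+p_l^2),\qquad P_1=s\prod_l(s^2+z_l^2).$$
The zeros of $P_0$ and $P_1$ interlace, so $P_0+P_1$ is Hurwitz by the Hermite–Biehler theorem. Hence $\Theta=(P_0-P_1)/(P_0+P_1)$ has the required properties.

Take
$$G_1=\frac1{s+1},\qquad G_i=\frac{\gamma\,\Theta(s)}{s+1}\quad(i\ge2),\qquad d=G_1\big[\beta\psi(\omega t)\big].$$
The inputs $u_1=U_1(\omega t)$, $u_2=R_\sigma(\omega t)/\gamma$ and $u_i=0$ for $i>2$ produce $d$. They are bounded by $\kappa$, so $c(d)\le\kappa$.

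**Step 4: counting.** Apply Lemma 3 to this load and any solution of Problem 1. Canceling $G_1$ in (10) gives
$$(1+\Delta_1)u_1+\gamma\sum_{i\ge2}(1+\Delta_i)\Theta u_i=\beta\psi(\omega t+\theta).$$
By Kronecker's theorem, the supremum of the right side is $\beta$. From (12),
$$\beta\le1+\big(\delta'+N\gamma(1+\delta')\big)\sqrt{\nu+n}.$$
Letting $\delta'\to0$ yields $\nu+n\ge(\beta-1)^2/(N\gamma)^2$. The claim follows from (13). ∎

**Corollary 1.** Fix $N\ge2$, $\kappa\in(0,1)$ and bounds on $r$ and $r_1$. Under Assumptions 1 and 2, let $\nu^*(n)$ be the supremum, over actuators, of the least order solving Problem 1. Then, uniformly in the plant and the frequencies,
$$\lim_{n\to\infty}\frac1n\ln\nu^*(n)=I(\kappa).$$

### C. Actuators of Moderate Order

The all-pass factor in Theorem 2 has very high order. The next result avoids this, and it also lets the controller measure the actuator outputs, as in [1].

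**Theorem 3.** Under Assumption 1, for every $\kappa\in(0,1)$ there are two stable minimum-phase actuators, of orders $1$ and $2n+1$, with the following properties. They hold even if $f$ and $h$ in (4) may also depend on $y_1$ and $y_2$.

(i) Every solution of Problem 1 has $\nu\ge\frac14e^{\kappa\sqrt n/5}-3n-2$.

(ii) If $\kappa>3/\sqrt n$, no linear time-invariant law of any order solves Problem 1.

*Proof.* See Appendix C. ∎

## V. Examples

### A. Identical actuators

Suppose that $G_i=G$ for all $i$. Replacing each input in (3) by the average of all inputs shows that
$$c(d)=c_\Lambda(d)=\frac1N\|G(\partial)^{-1}d\|_\infty .$$
Equal sharing attains this value. Thus $\Omega=\Lambda$ suffices for every $\kappa<1$, and the order is linear in $n$. This explains why the growth found above does not appear for the identical actuators of [1].

### B. One fast and one slow first-order actuator

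Let $n=1$, $\omega_1=1$, $G_1=a/(s+a)$ and $G_2=3/(s+1/a)$, with $a$ large. A stabilizing linear regulator has sinusoidal steady-state inputs. Within the input limits, it supplies an amplitude of at most $|G_1(\jmath)|+|G_2(\jmath)|<4$.

Consider instead
$$y_1=\tfrac2{\sqrt3}\big(\cos t-\tfrac16\cos3t\big),\qquad y_2=\tfrac2{\sqrt3}\big(3\cos t+\tfrac16\cos3t\big).$$
Their sum is $(8/\sqrt3)\cos t$. As $a\to\infty$, the corresponding inputs tend uniformly to
$$\tfrac2{\sqrt3}\big(\cos t-\tfrac16\cos3t\big),\qquad-\tfrac2{\sqrt3}\big(\sin t+\tfrac16\sin3t\big),$$
and both have peak one. Hence, for any amplitude below $8/\sqrt3\approx4.62$ and all sufficiently large $a$, Theorem 1 provides a robust regulator that supplies it.

## VI. Conclusion

Under Assumptions 1 and 2, any fraction $\kappa<1$ of the steady-state capacity of parallel actuators can be used robustly by a distributed nonlinear regulator. For fixed $N\ge2$ and bounded relative degrees, the worst-case order of an error feedback regulator has the exact exponential rate $I(\kappa)$ in the number of tones.

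Two questions remain open. One is the exact growth of the order when the actuators have order polynomial in $n$. The other is how to enforce the input limits throughout large transients.

## Appendix A: A Technical Lemma

**Lemma 4.** Let $P$ be a trigonometric polynomial on $\mathbb T^n$ of degree at most $D$ in each variable. Then $\|P\|_\infty$ is at most twice the maximum of $|P|$ on the uniform grid with $(7nD)^n$ points.

*Proof.* Bernstein's derivative inequality bounds each partial derivative by $D\|P\|_\infty$. Every point is within $\pi/(7nD)<1/(2nD)$ of a grid point in each coordinate. The values at the two points differ by at most $\|P\|_\infty/2$. ∎

## Appendix B: Proof of Lemma 2

**Step 1: convergence of trajectories.** Fix $\mu$. A tilde denotes the difference between two closed-loop trajectories with the same $v$, and $X$ denotes the full state. In this step, $\|\cdot\|$ is the $L^2[0,t]$ norm. The constants $C$ and $c_0>0$ are independent of $t,\tau,w,\Delta$. The sign $\lesssim$ allows an additional term proportional to $|\tilde X(0)|$, with a coefficient independent of $t$.

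Put $\varphi=\dot q-\partial q=-\tau B^T\nabla J(x)$. Since $B\tilde q=\tilde x-\iota G_1(\partial)\tilde p$ and $B$ is injective,
$$\langle B\tilde q,\widetilde{\nabla J}\rangle\ge\mu|\tilde x|^2-C|\tilde p||\tilde x|\ge c_0|\tilde q|^2-C|\tilde p|^2 .$$
As $\partial$ is skew-symmetric,
$$\frac{d}{dt}|\tilde q|^2\le-2\tau\big(c_0|\tilde q|^2-C|\tilde p|^2\big).$$
Integrating, and using the Lipschitz bound on $\nabla J$, gives
$$
\|\tilde q\|\lesssim C\|\tilde p\|,\qquad\|\tilde\varphi\|\lesssim C\tau\|\tilde p\|.\tag{14}
$$

Let $(\mathsf A_i,\mathsf b_i,\mathsf c_i)$ realize $G_i$, and let $\Sigma_i$ solve the Sylvester equation
$$\Sigma_i\partial=\mathsf A_i\Sigma_i+\mathsf b_i\operatorname{ev}G_i(\partial)^{-1}.$$
Then $\mathsf c_i\Sigma_i=\operatorname{ev}$. Take the part of the state of actuator $i$ driven by $q$, and subtract $\Sigma_i(Bq)_i$. The difference $\vartheta_i$ obeys
$$\dot\vartheta_i=\mathsf A_i\vartheta_i-\Sigma_i(B\varphi)_i ,$$
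and the corresponding part of $y_i$ is $\operatorname{ev}(Bq)_i+\mathsf c_i\vartheta_i$. The terms $\operatorname{ev}(Bq)_i$ sum to zero. Therefore $u_p=G_1u_0+\zeta$, where
$$\zeta=\sum_i\mathsf c_i\vartheta_i+\sum_i\Delta_iy_i .$$

Stability of the actuators, of the observer, and of the linear loop through $\mathcal C$ gives
$$\|\tilde\zeta\|\lesssim C\|\tilde\varphi\|+C\delta\big(\|\tilde u_0\|+\|\tilde q\|\big),\qquad\|\tilde u_0\|+\|\tilde p\|\lesssim C\|\tilde\zeta\| .$$
The constants are uniform in $w$ by compactness. With (14), we obtain $\|\tilde\zeta\|\lesssim C(\tau+\delta)\|\tilde\zeta\|$.

Choose $C(\tau+\delta)<1$. The norms of all these signals are then bounded by a multiple of $|\tilde X(0)|$. Every remaining state belongs to a stable linear system driven by them, so
$$\int_0^\infty|\tilde X|^2dt\le M_1|\tilde X(0)|^2 .$$
The same estimate holds from any initial time. The vector field is globally Lipschitz, so integrating $\frac d{dt}|\tilde X|^2$ gives $|\tilde X(t)|^2\le M_2|\tilde X(t')|^2$ for $t'\le t$. Averaging over $t'\in[0,t]$ gives
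$$|\tilde X(t)|^2\le\frac{M_1M_2}{t}|\tilde X(0)|^2 .$$
Iteration shows that any two trajectories approach each other exponentially.

**Step 2: a trajectory with zero error.** For $\ell\in\mathcal E$, let $x(\ell)$ be the unique minimizer of $J$ subject to $\sum_ix_i=\ell$. It is characterized by this constraint and $B^T\nabla J(x)=0$. For two values of $\ell$,
$$\mu|\tilde x|^2\le\langle\tilde x,\widetilde{\nabla J}\rangle=\langle\iota\tilde\ell,\widetilde{\nabla J}\rangle\le(1+\mu)|\tilde\ell||\tilde x| .$$
Thus $x(\cdot)$ is globally Lipschitz, and $x(0)=0$. For small $\delta$, the contraction principle gives a solution of
$$\ell+\sum_i\Delta_i(\partial)x_i(\ell)=d,\qquad|\ell-d|\le C\delta|d| .$$

Define $p^*=G_1(\partial)^{-1}\ell$, and define $q^*$ by $Bq^*=x(\ell)-\iota\ell$. Set
$$p(t)=e^{t\partial}p^*,\qquad q(t)=e^{t\partial}q^*,\qquad u_0(t)=p^*(t).$$
These satisfy (9) with $e=0$, because $\mathcal C$ generates $p^*$ and $\nabla J$ commutes with shifts. The inputs are $u_i=G_i(\partial)^{-1}x_i(\ell)$, and their steady-state response in (2) is $u_p=d$. Together with $(z,\xi)=(Zv,\Pi v)$, this is a bounded closed-loop trajectory with $e\equiv0$. It is the origin when $v=0$. Step 1 now proves (I) and (II).

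**Step 3: the input bounds.** Let $c(d)\le\kappa$. By (6), there is $x^\circ\in\prod_i\mathcal Y_i$ with sum $d$. Comparing $J(x(d))$ with $J(x^\circ)$ gives
$$\sum_i\operatorname{dist}\big(x_i(d),\mathcal Y_i\big)^2\le\mu|x^\circ|^2 .$$
The sets $\mathcal Y_i$ are bounded and do not depend on $\mu$. For sufficiently small $\mu$, therefore,
$$\|G_i(\partial)^{-1}x_i(d)\|_\infty\le1-\eta/2$$
for all such $d$. Decreasing $\delta$ then gives $\|G_i(\partial)^{-1}x_i(\ell)\|_\infty\le1-\eta/4$, which proves (III).

Finally, if $G_i=G_j$, uniqueness of the minimizer gives $x_i(\ell)=x_j(\ell)$. Hence $u_i-u_j\to0$. ∎

## Appendix C: Proof of Theorem 3

Define $U$ and $R$ by
$$U(\theta)=\operatorname{Im}\prod_{k=1}^n\Big(1+\frac{\jmath\cos\theta_k}{\sqrt n}\Big)=\sqrt n\,\psi(\theta)-R(\theta).$$
Then $\|U\|_\infty\le(1+1/n)^{n/2}<2$. Each term of $R$ is a product of at least three distinct cosines, so $R(\omega t)$ has no frequency in $\Lambda$.

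For small $b>0$, take $G_1=1/(s+1)$ and $G_2=QG_1$, where
$$Q(s)=\big(1+\|R\|_\infty\big)\prod_{k=1}^n\frac{s^2+b^2s+\omega_k^2}{s^2+bs+\omega_k^2}.$$
As $b\to0$, $Q(\jmath\lambda)$ tends to zero for $\lambda\in\Lambda$, and to $1+\|R\|_\infty$ for every other fixed $\lambda$. For small $b$, the inputs $U(\omega t)$ and $Q(\partial)^{-1}R(\omega t)$ are thus bounded by $2$. Hence
$$d=G_1\Big[\frac{\kappa\sqrt n}{2}\,\psi(\omega t)\Big]\quad\text{satisfies}\quad c(d)\le\kappa .$$

**(i)** Adjoin copies of the $2n+2$ actuator states to the controller, initialized at the true values. This turns a law that measures $y_1,y_2$ into an error feedback law satisfying the hypothesis of Lemma 3. We obtain inputs bounded by one, with at most $H=\nu+3n+2$ frequencies, such that
$$(1+\Delta_1)u_1+(1+\Delta_2)Qu_2=\frac{\kappa\sqrt n}2\,\psi(\omega t+\theta).$$

Let $P(x)=\sum_lP_lx^l$ be the time average of
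$$u_1(t)\prod_k\big(1+x\cos(\omega_kt+\theta_k)\big).$$
For $|x|\le1$, the product is nonnegative with mean one, so $|P(x)|\le1$. A product of $l$ distinct cosines has nonzero Fourier coefficients of modulus $2^{-l}$, and different products have disjoint spectra. Therefore (12) gives
$$\sum_l2^l|P_l|\le\sqrt H .$$

Comparing coefficients on $\Lambda$ shows that $P_1\to\kappa\sqrt n/4$ as $b,\delta'\to0$, uniformly over inputs bounded by one. Choose $b$ and $\delta'$ so small that $P_1\ge2\kappa\sqrt n/9$. This choice does not depend on the controller.

Let $m=\lceil\log_4H\rceil$. On $[-1,1]$, the terms of $P$ of degree above $m$ total at most $2^{-m-1}\sqrt H\le1/2$. The truncation of $P$ to degree $m$ is thus bounded by $3/2$ there. Bernstein's inequality for its derivative at zero gives $P_1\le3m/2$. Consequently $m\ge4\kappa\sqrt n/27$, and
$$H>4^{m-1}\ge\tfrac14e^{\kappa\sqrt n/5}.$$

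**(ii)** Take $\Delta=0$. Under a linear time-invariant solution, the steady-state inputs lie in $\mathcal E_\Lambda$ and are bounded by one. For small $b$,
$$\|Qu_2\|_\infty\le\sqrt{2n}\,\max_k|Q(\jmath\omega_k)|\le\tfrac12 .$$
Evaluating $u_1+Qu_2=(\kappa\sqrt n/2)\psi(\omega t)$ at $t=0$ gives $\kappa\sqrt n\le3$. ∎
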